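# SHARP CONVERGENCE RATES FOR OPTIMALITY SYSTEM POD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality system proper orthogonal decomposition (OS-POD) minimizes the cost of a Galerkin model whose basis is generated by the control being optimized. We determine its accuracy for tracking problems of two-dimensional Navier–Stokes type, with finitely many unconstrained controls and data that are piecewise analytic in time. With $\ell$ modes computed in the energy norm, every global minimizer is optimal for the full problem up to $C\exp(-c\ell^{1/4})$. No second order condition or eigenvalue gap is needed. The exponent $1/4$ is sharp in the class of systems considered, because the optimizer can push relevant modes out of the basis. A penalty on the discarded eigenvalues raises the exponent to $1/2$, the best possible in this class. We also show that the original splitting algorithm can stall for every $\ell$, and we modify it. If its reduced problems are solved globally, the modified method finds an $\varepsilon$-stationary control from any starting point with polylogarithmically many full solves. If it converges to a nondegenerate stationary point, $O(\log^{4/5}(1/\varepsilon))$ solves suffice.

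**Mathematics Subject Classification.** 35Q30, 49M41, 65M15, 65M60.

*Keywords and phrases.* Optimal control, proper orthogonal decomposition, a priori error estimates, time analyticity.

## 1. INTRODUCTION

We study reduced order approximations of the problem

$$
\min J(y,u)\quad\text{s.t.}\quad \dot y+Ay+N(y,y)=Bu+f\ \text{ on }(0,T),\qquad y(0)=y_0. \tag{P}
$$

The cost $J$ is of tracking type, $u$ takes values in $\mathbb R^m$, and $N$ is a nonlinearity of Navier–Stokes type in a Gelfand triple $V\subset H\subset V^*$.

A POD basis computed from a reference control may miss the dynamics of the optimal one. To remedy this, Kunisch and Volkwein [11] made the basis a function of the control. Let $J_E(u)$ be the cost predicted by the Galerkin model on a subspace $E$. Their problem is

$$
\min J_E(u)\quad\text{s.t.}\quad E\text{ is a POD space of rank }\ell\text{ for the trajectory driven by }u. \tag{$\mathbf P^\ell$}
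$$

They proved existence, derived an optimality system and proposed a splitting algorithm. Two questions remained. How well does $(\mathbf P^\ell)$ solve (P), and does the algorithm converge? We answer both for $f$ and a target that are piecewise analytic in time.

The difficulty is that $(\mathbf P^\ell)$ ranges over all square integrable controls, and that its minimizers favor controls for which the model errs on the optimistic side. Regularity of the true optimum is therefore not enough. Our main tool is an inequality saying that a trajectory can be hard to compress only if it is expensive. Let $\lambda_i(u)$ be the POD eigenvalues in $V$, let $\hat J(u)$ be the true cost, and let $J^*=\min\hat J$. Then, on bounded sets of controls,

$$
\Big(\sum_{i>\ell}\lambda_i(u)\Big)^{1/2}\le C\mathrm e^{-c\ell^{1/4}}+C\ell^{-1/2}\big(\hat J(u)-J^*\big). \tag{1.1}
$$

It follows that OS-POD reaches accuracy $\varepsilon$ with $O(\log^4(1/\varepsilon))$ modes, even if (P) is nonconvex and has degenerate minimizers.

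An optimal trajectory needs only $O(\log^2(1/\varepsilon))$ modes. Nevertheless, we construct a system for which the fourth power is necessary. A small oscillating control fills the basis with irrelevant modes and displaces a mode that matters for the cost. The model then predicts a value below $J^*$. Thus OS-POD creates unmodelled dynamics of its own. One additional term in the cost removes the loss.

For the second question, the algorithm of [11] can remain at a nonoptimal control for every $\ell$, even for the heat equation. We give a variant with the same three full solves per iteration, in which the reduced problems are solved globally. It reaches $\varepsilon$-stationarity in polylogarithmically many steps. If the iterates converge to a nondegenerate stationary point, the error after $n$ steps is $O(\exp(-cn^{5/4}))$. Methods confined to the span of gradients and Hessian-vector products cannot in general do better than $\exp(-Cn\log n)$.

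The closest earlier result is due to Kunisch and Müller [10]. They prove convergence of POD-Galerkin schemes uniformly in the forcing and deduce convergence of OS-POD. For linear-quadratic problems, a priori estimates from optimal snapshots are given in [8], and a posteriori estimates in [17, 18]. To our knowledge, neither a stretched exponential rate for nonlinear OS-POD nor a matching lower bound was known. Basis updates go back to [2, 4]. Kartmann and Volkwein [9] prove convergence of a method with accumulated, untruncated snapshots in the linear-quadratic case. Root-exponential decay of Gramians is known for time-invariant linear systems [7], and snapshots for expansions about a stationary state are constructed in [12].

Several techniques are borrowed. We obtain analyticity by treating a change of time as a parameter, as in [3], and combine this with a Lyapunov–Schmidt reduction. Geometric subdivision in time is familiar from $hp$ methods [14]. The adjoint correction of a functional is described in [13]. The determinant argument in Lemma A.4 follows those used for greedy algorithms [6] and linear bandits [1].

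Section 2 states the assumptions and the results on $(\mathbf P^\ell)$. Section 3 treats the splitting method. The theorems are proved in the Appendix.

## 2. CONVERGENCE RATES FOR THE AUGMENTED SYSTEM

The following specifications hold throughout.

- $V\subset H$ are separable real Hilbert spaces, and the embedding is dense and compact.
- The inner product of $V$ is a symmetric coercive form $a$ with associated operator $A$. We put $\|v\|_s=\|A^{s/2}v\|_H$.
- $y_0\in V$ and $Bu=\sum_{k=1}^m u_kb_k$ with $b_k\in H$.
- $U=L^2(0,T;\mathbb R^m)$, with norm $\|\cdot\|$. We write $L^2(Y)$ for $L^2(0,T;Y)$, and similarly for other spaces.

The cost is

$$
J(y,u)=\frac\beta2\int_0^T\|y-z\|_H^2\,dt+\frac12\int_0^Tu^T\mathbf Ru\,dt,
$$

where $\beta>0$ and $\mathbf R$ is symmetric with least eigenvalue $r>0$. The map $N:V\times V\to V^*$ is bilinear and symmetric, and

$$
\begin{aligned}
&\langle N(v,v),v\rangle=0,\\
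&\|N(v,w)\|_{-1}\le C\min\{\|v\|_{1/2}\|w\|_{1/2},\ \|v\|_2\|w\|_0\},\\
&\|N(v,w)\|_0\le C\big(\|v\|_{1/2}\|w\|_{3/2}+\|v\|_{3/2}\|w\|_{1/2}\big).
\end{aligned}\tag{H1}
$$

By the Hölder and Sobolev inequalities, (H1) holds for the symmetrized convection term of the Navier–Stokes equations on a bounded planar $C^2$ domain. It also holds for the Burgers equation on an interval. In both cases we take homogeneous Dirichlet conditions.

We further assume that there is a finite set $\Gamma\subset[0,T]$, containing $0$ and $T$, off which $z$ and $f$ are smooth $H$-valued functions with

$$
\|\partial_t^jz(t)\|_H+\|\partial_t^jf(t)\|_H\le C_0^{j+1}\,j!\,\operatorname{dist}(t,\Gamma)^{-j}\qquad(j\ge0). \tag{H2}
$$

This allows jumps in time, as in the targets used in [11], and requires no smoothness in space. Control constraints and boundary actuators are not considered. The constants $c,C>0$ may depend on all data, but not on $\ell$.

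Let $S(u)$ be the solution of the state equation, and put $\hat J(u)=J(S(u),u)$ and $J^*=\min\hat J$. For a finite dimensional $E\subset V$, let $S_E(u)$ be the Galerkin solution whose initial value is the $H$-orthogonal projection of $y_0$. Put $J_E(u)=J(S_E(u),u)$. With $P_E$ the $V$-orthogonal projection, define

$$
d(w,E)=\|w-P_Ew\|_{L^2(V)}.
$$

For $X=V$ or $X=H$, the correlation operator of $w$ is

$$
\mathcal R(w)\psi=\int_0^T\langle w,\psi\rangle_X\,w\,dt.
$$

A *POD space of rank $\ell$* is spanned by orthonormal eigenvectors for the $\ell$ largest eigenvalues, omitting zero eigenvalues. Ties may be resolved arbitrarily. Unless stated otherwise, $X=V$. For this choice we set

$$
\tau_\ell(u)=\Big(\sum_{i>\ell}\lambda_i\big(\mathcal R(S(u))\big)\Big)^{1/2}=\min_{\dim E\le\ell}d(S(u),E).
$$

**Theorem 2.1.** *Let (H1) and (H2) hold. For each integer $k\ge1$ and each $K>0$ there are $c,C>0$ such that*

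$$
\tau_\ell(u)\le C\exp(-c\ell^{1/(2k)})+C\ell^{-1/2}\big(\hat J(u)-J^*\big)^{k/2}
$$

*for all $\ell\ge1$ and $\|u\|\le K$.*

For $k=1$ this gives $\tau_\ell(u^*)\le C\mathrm e^{-c\sqrt\ell}$ at every optimal control $u^*$. The case $k=2$ is (1.1).

Besides $(\mathbf P^\ell)$ we consider the penalized problem

$$
\min\ J_E(u)+\ell\,\tau_\ell(u)\quad\text{s.t.}\quad E\text{ is a POD space of rank }\ell\text{ for }S(u). \tag{$\mathbf P^\ell_{\rm pen}$}
$$

An *$\epsilon$-minimizer* is a feasible pair $(u,E)$ whose objective exceeds the infimum by at most $\epsilon\ge0$. We measure its quality by

$$
\operatorname{err}(u,E)=\big(\hat J(u)-J^*\big)+|J_E(u)-J^*|+\|S(u)-S_E(u)\|_{L^2(H)}.
$$

**Theorem 2.2.** *Let (H1) and (H2) hold. For $\ell\ge1$ and $0\le\epsilon\le1$, every $\epsilon$-minimizer satisfies*

$$
\operatorname{err}(u,E)\le C\big(\exp(-c\ell^{\alpha})+\epsilon\big),
$$

*where*

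(a) *$\alpha=1/4$ for $(\mathbf P^\ell)$ with $X=V$;*

(b) *$\alpha=1/8$ for $(\mathbf P^\ell)$ with $X=H$;*

(c) *$\alpha=1/2$ for $(\mathbf P^\ell_{\rm pen})$ with $X=V$.*

If $\hat J$ grows quadratically away from its set of minimizers, the distance of $u$ from that set is bounded by $C\operatorname{err}(u,E)^{1/2}$. Even under this condition, the exponents in (a) and (c) cannot be improved.

**Theorem 2.3.** *There is a problem satisfying (H1) and (H2), with $m=2$, optimal control $u^*=0$ and $\hat J(u)-J^*\ge\frac12\|u\|^2$, for which the following holds with some $C_*$ and all large $\ell$.*

(a) *For $X=V$, the infimum of $(\mathbf P^\ell)$ is at most $J^*-2\exp(-C_*\ell^{1/4})$. Every $\epsilon$-minimizer with $\epsilon\le\exp(-C_*\ell^{1/4})$ satisfies*

$$
\|u-u^*\|\ge\exp(-2C_*\ell^{1/4}).
$$

(b) *Every control $u$ and every subspace $E\subset V$ with $\dim E\le\ell$ satisfy $\operatorname{err}(u,E)\ge\exp(-C_*\ell^{1/2})$.*

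The example is an abstract energy conserving system. We do not claim sharpness for the Navier–Stokes equations themselves, or for the exponent $1/8$.

## 3. THE SPLITTING METHOD

### 3.1. The original strategy

The algorithm of [11] solves the reduced problem on the current POD space. It then takes a step along the gradient of $u\mapsto J_{E(u)}(u)$, where $E(u)$ is the POD space of $S(u)$, and recomputes the basis.

**Proposition 3.1.** *There is a strictly convex linear-quadratic problem satisfying (H1) and (H2) for which $u=0$ is not optimal, but is a fixed point of this algorithm for every $\ell$.*

*Proof.* Take the Dirichlet heat equation on $(0,\pi)$ with $T=2$, $y_0=0$, one actuator $b=\sin x$, and $z=\chi_{(0,1)}(t)\,b$. Choose $f$ such that

$$
S(0)=\chi_{(1,2)}(t)\sum_{i\ge2}\mathrm e^{-i^2}\sin(i\pi t)\sin(ix).
$$

The derivative of $\hat J$ at $0$ in the direction $u\equiv1$ is negative, so $0$ is not optimal. Since $E(0)\perp b$, the reduced problem on $E(0)$ has the solution $u=0$.

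The positive POD eigenvalues of $S(0)$ are simple, so $E(u)$ is smooth near $0$. Reflection of the $b$-component maps $S_{E(u)}(u)$ to $S_{E(-u)}(-u)$. Hence $J_{E(u)}(u)$ is even in $u$, apart from the term $-\beta\int_0^1\langle S_{E(u)}(u),b\rangle\,dt$. On $(0,1)$ the reduced state is driven only by $u$ times the projection of $b$ onto $E(u)$. That term is therefore $O(\|u\|^2)$, and the gradient vanishes at $0$. $\square$

### 3.2. A convergent strategy

We make three changes: we use the true gradient, keep old snapshots, and correct the reduced cost by the adjoint. Recall that $\nabla\hat J(u)=\mathbf Ru-B^*p(u)$, where $p=p(u)$ solves

$$
-\dot p+Ap+2N(S(u),\cdot)^*p=\beta(z-S(u)),\qquad p(T)=0. \tag{3.1}
$$

*Algorithm*

1. Choose $u_0$ and $K$ with $rK^2>2\hat J(u_0)$. Choose $s>0$ such that $1/s$ is a Lipschitz constant of $\nabla\hat J$ on $\mathcal U=\{\|u\|\le K\}$. Set $n=0$.
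2. Compute $S(u_n)$, $p_n=p(u_n)$ and $g_n=\|\nabla\hat J(u_n)\|$. Stop if $g_n=0$.
3. Let $\tilde u_n$ be the projection of $u_n-s\nabla\hat J(u_n)$ onto $\mathcal U$. Compute $S(\tilde u_n)$.
4. Let $E_n$ be a POD space of least rank for
$$
\sum_{j\le n}(1+g_j^{-4})\big[\mathcal R(S(u_j))+\mathcal R(S(\tilde u_j))\big]
$$
whose discarded eigenvalues sum to at most $1/(n+1)$.
5. Writing $w=S_{E_n}(u)$, let $u_{n+1}$ be a global minimizer over $\mathcal U$ of
$$
m_n(u)=J(w,u)+\int_0^T\langle\dot w+Aw+N(w,w)-Bu-f,p_n\rangle\,dt+\langle w(0)-y_0,p_n(0)\rangle_H.
$$
6. Increase $n$ by one and return to step 2.

The minimum in step 5 exists by weak lower semicontinuity. Only steps 2 and 3 solve full evolution equations.

**Theorem 3.2.** *Let (H1) and (H2) hold, and suppose that the algorithm does not stop.*

(a) *The sequence $(u_n)$ is relatively compact, and all its accumulation points are stationary for $\hat J$. There are $C,\gamma>0$ with*

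$$
\#\{n:\ g_n>\varepsilon\}\le C\log^\gamma(1/\varepsilon)\qquad(0<\varepsilon\le1/2).
$$

(b) *If $u_n\to u^*$ and $\hat J''(u^*)$ is invertible, then for large $n$*

$$
\|u_n-u^*\|\le C\exp(-cn^{5/4}),\qquad \dim E_n\le C\log^4\frac1{\|u_n-u^*\|}.
$$

*The constants may depend on the sequence $(u_n)$.*

In case (b), accuracy $\varepsilon$ thus costs $O(\log^{4/5}(1/\varepsilon))$ full solves and $O(\log^4(1/\varepsilon))$ modes.

For comparison, call a method a *span method* if it starts from $0$ and only forms linear combinations of gradients and Hessian-vector products evaluated at previously formed vectors. Steepest descent, conjugate gradients, BFGS with a scalar initial matrix and unpreconditioned Newton–Krylov methods are examples.

**Proposition 3.3.** *There is a strictly convex linear-quadratic problem satisfying (H1) and (H2) on which every span method has control error at least $\exp(-Cn\log n)$ after $n\ge2$ evaluations.*

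*Proof.* Let $N=0$, $f=y_0=0$, $T=\beta=\mathbf R=1$, and $z=b$, where $Ab=b$ and $\|b\|_H=1$. Then $\nabla\hat J(u)=u+G^*(Gu-1)$, where $G=(1+\partial_t)^{-1}$ with zero initial value.

We have $(1-\partial_t^2)G^*G=I$ and $(1-\partial_t^2)G^*1=1$. Hence every vector $u$ formed after $n$ evaluations lies in the kernel of $D_n=\partial_t(1-\partial_t^2)^n$. The optimal control satisfies $(1-\partial_t^2)u^*=1-u^*$ and $u^*(1)=0$, so $D_nu^*=(-1)^n\dot u^*\not\equiv0$.

Choose an interval $[t_1,t_2]$ on which $\dot u^*$ has no zero, and put $\phi=((t-t_1)(t_2-t))_+^{2n+1}$. Integration by parts gives

$$
c^n\le\Big|\int\phi\,D_n(u^*-u)\,dt\Big|\le\|D_n\phi\|\,\|u^*-u\|\le(Cn)^{2n+1}\|u^*-u\|.\qquad\square
$$

## APPENDIX

Put $\mathcal W=L^2(D(A))\cap H^1(H)$ and $Z=L^\infty(H)\cap L^2(V)$. The space $\mathcal W$ embeds continuously in $C([0,T];V)$ and compactly in $L^2(V)$. The space $Z$ embeds in $L^4(D(A^{1/4}))$.

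We use the standard energy estimates for two-dimensional flows; see [16, Ch. III]. Testing with the solution bounds $S(u)$ and $S_E(u)$ in $Z$. Testing with $Ay$ bounds $y=S(u)$ in $\mathcal W$, since (H1) gives

$$
|\langle N(y,y),Ay\rangle|\le\tfrac14\|y\|_2^2+C\|y\|_{1/2}^4\|y\|_1^2.
$$

The same tests apply to the linearized equation and to (3.1). In particular, the linearized equation defines an isomorphism $\mathcal W\to L^2(H)\times V$. Since $N:\mathcal W\times\mathcal W\to L^2(H)$ is bounded, $S:U\to\mathcal W$ is analytic by the analytic implicit function theorem [5, §15]. Each derivative $S^{(j)}(u)$, and $p(u)\in\mathcal W$, is bounded on bounded sets of controls.

By (H1) and Gronwall's lemma, Galerkin solutions depend Lipschitz continuously in $Z$ on sources in $L^2(V^*)$ and initial values in $H$. This holds on bounded sets, uniformly in $E$.

Finally, for $w\in\mathcal W$ and $k\ge1$ there is a space $F$ with

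$$
\dim F\le k,\qquad d(w,F)\le Ck^{-1/2}\|w\|_{\mathcal W}. \tag{A.1}
$$

To see this, replace $w$ by its averages on $k$ equal time intervals and interpolate between $L^2(H)$ and $L^2(D(A))$.

**Lemma A.1.** *Let $\|u\|\le K$ and let $E\subset V$ be finite dimensional. Put $e=S(u)-S_E(u)$ and $d=d(S(u),E)$. Then, with $C$ independent of $u$ and $E$,*

$$
\|e\|_Z\le Cd^{1/2},\qquad \|e\|_{L^2(H)}+|J_E(u)-\hat J(u)|\le Cd.
$$

*Proof.* If $d=0$, then $e=0$. By the a priori bounds it suffices to treat small $d>0$. Write $y=S(u)$ and $\rho=y-P_Ey$. Let $\hat y\in H^1(E)$ be the Galerkin solution of

$$
\partial_t\hat y+A\hat y=\dot y+Ay,\qquad \hat y(0)=\frac1d\int_0^dP_Ey\,dt.
$$

Then $\|\hat y(0)\|_1\le C$ and $\|\hat y(0)-y_0\|_0\le Cd^{1/2}$. Testing with $\partial_t\hat y$ bounds this derivative in $L^2(H)$. For $\eta=y-\hat y$, the test function $P_E\eta=\eta-\rho$ gives

$$
\tfrac12\tfrac{d}{dt}\|\eta\|_0^2+\|\eta\|_1^2=\langle\dot\eta,\rho\rangle+\|\rho\|_1^2.
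$$

Thus $\|\eta\|_Z\le Cd^{1/2}$. The function $\hat y$ solves the nonlinear Galerkin equation with the extra source $N(\hat y,\hat y)-N(y,y)$, which is $O(d^{1/2})$ in $L^2(V^*)$. Lipschitz dependence proves the first estimate.

Let $M=2N(y,\cdot)$. By (H1), $\|M^*q\|_0\le C\|y\|_2\|q\|_1$. Let $q\in H^1(E)$ be the Galerkin solution of

$$
-\dot q+Aq+M^*q=e,\qquad q(T)=0.
$$

Testing with $-\dot q$ and applying Gronwall's lemma gives

$$
\|\dot q\|_{L^2(H)}+\|q\|_{L^\infty(V)}+\|M^*q\|_{L^2(H)}\le C\|e\|_{L^2(H)}.
$$

Now test with $P_Ee=e-\rho$. We have $a(q,\rho)=0$, the value $e(0)$ is $H$-orthogonal to $E$, and $\dot e+Ae+Me-N(e,e)$ annihilates $E$. Therefore

$$
\|e\|_{L^2(H)}^2=\int_0^T\langle e+\dot q-M^*q,\rho\rangle+\langle N(e,e),q\rangle\,dt
\le Cd\|e\|_{L^2(H)}+C\|e\|_{L^2(V)}\|e\|_{L^2(H)}^2.
$$

For small $d$ the last term is absorbed. The estimate for the cost follows. $\square$

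**Lemma A.2.** *Let $\mathcal Iv(t)=\int_0^tv$. For $\|u\|\le K$ and $j\ge1$,*

$$
\|S^{(j)}(u)[v_1,\dots,v_j]\|_{L^2(V)}\le C_j\|\mathcal Iv_1\|^{1/2}\|v_1\|^{1/2}\prod_{i\ge2}\|v_i\|.
$$

*Proof.* Let $\dot w+Aw=Bv_1$ with $w(0)=0$. Maximal regularity gives $\|w\|_{L^2(D(A))}\le C\|v_1\|$. Applied to $\mathcal Iw$, it gives $\|w\|_{L^2(H)}\le C\|\mathcal Iv_1\|$. By interpolation, $w$ obeys the bound claimed for $j=1$.

The linearized solution operator with zero initial value is bounded from $L^2(V^*)$ to $L^2(V)$. Moreover,

$$
\|N(w_1,w_2)\|_{L^2(V^*)}\le C\|w_1\|_{L^2(V)}\|w_2\|_{\mathcal W}.
$$

The difference $S'(u)v_1-w$ solves the linearized equation with source $-2N(w,S(u))$, which settles $j=1$.

For $j\ge2$, the derivative solves the linearized equation with a source that is a sum of terms $N(w_1,w_2)$. Here $w_1,w_2$ are derivatives of lower order, and we take $w_1$ to be the one containing $v_1$. Induction completes the proof. $\square$

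The next lemma is the core of the argument. It assigns to each control near a stationary point a control $\bar u$ of no greater cost, at which the derivatives of $S$ are compressible in every direction.

**Lemma A.3.** *Let $u^*$ be a stationary point of $\hat J$ and let $k\ge1$. There are a neighborhood $\mathcal O$ of $u^*$, a bounded map $u\mapsto\bar u$ on $\mathcal O$ fixing $u^*$, and constants $c,C,D$ such that the following holds for $u\in\mathcal O$.*

(i) *$c\|u-\bar u\|^2\le\hat J(u)-\hat J(\bar u)$ and $c\|u-\bar u\|\le\|\nabla\hat J(u)\|$.*

(ii) *For every $n\ge1$ there is $F\subset V$ with $\dim F\le Cn^{2k}$ and*

$$
d\big(S^{(j)}(\bar u)[v,\dots,v],F\big)\le C\mathrm e^{-cn}\|v\|^j\qquad(v\in U,\ 0\le j<k).
$$

*If $\dim F\le Cn^{2k+D}$ is allowed, $F$ can be chosen independently of $u$.*

*Proof. Step 1: partial convexity.* Refine $\Gamma$ so that its cells have length at most $h$. This preserves (H2). Let $\Pi$ be the orthogonal projection of $U$ onto the functions constant on each cell, and let $D$ be its rank.

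If $\Pi v=0$, then $\|\mathcal Iv\|\le h\|v\|$. For $\|u-u^*\|\le1$, Lemma A.2 gives

$$
\hat J''(u)[v,v]\ge r\|v\|^2-C\|S''(u)[v,v]\|_{L^2(H)}\ge\tfrac r2\|v\|^2\qquad(v\in\ker\Pi), \tag{A.2}
$$

once $h$ is fixed sufficiently small.

*Step 2: changes of time.* Let $\Sigma\subset L^\infty(0,T)$ be the Banach space of functions with mean zero on each cell. For small $\sigma\in\Sigma$ put

$$
\theta_\sigma(t)=t+\int_0^t\sigma,\qquad T_\sigma u=(1+\sigma)\,u\circ\theta_\sigma.
$$

The map $\theta_\sigma$ is bi-Lipschitz, fixes $\Gamma$, and satisfies $|\theta_\sigma(t)-t|\le\|\sigma\|_\infty\operatorname{dist}(t,\Gamma)$. By (H2) and Taylor's formula, $z\circ\theta_\sigma$ and $f\circ\theta_\sigma$ are convergent power series in $\sigma$ with values in $L^\infty(H)$.

The operators $T_\sigma$ are uniformly bounded isomorphisms of $U$, and $\Pi T_\sigma=\Pi$. By density of continuous functions, they converge strongly to the identity as $\sigma\to0$.

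By the implicit function theorem, the equation

$$
\dot Y+(1+\sigma)\big(AY+N(Y,Y)-f\circ\theta_\sigma\big)=Bw,\qquad Y(0)=y_0,
$$

has a solution $Y(\sigma,w)\in\mathcal W$ that is analytic near $(0,u^*)$. The functional

$$
\mathcal J(\sigma,w)=\int_0^T\frac\beta2(1+\sigma)\|Y(\sigma,w)-z\circ\theta_\sigma\|_H^2+\frac{w^T\mathbf Rw}{2(1+\sigma)}\,dt
$$

is analytic as well. A change of variables and uniqueness for the state equation give

$$
Y(\sigma,T_\sigma u)=S(u)\circ\theta_\sigma,\qquad \mathcal J(\sigma,T_\sigma u)=\hat J(u). \tag{A.3}
$$

By (A.2), the implicit function theorem also applies to

$$
(I-\Pi)\nabla_w\mathcal J(\sigma,w)=0,\qquad \Pi(w-u^*)=\xi. \tag{A.4}
$$

It yields a locally unique solution $w=W(\sigma,\xi)$, analytic near $(0,0)\in\Sigma\times\operatorname{ran}\Pi$. Given $u$, define

$$
\xi=\Pi(u-u^*),\qquad \bar u=W(0,\xi).
$$

Then $u-\bar u\in\ker\Pi$ and $\nabla\hat J(\bar u)\perp\ker\Pi$. Hence (A.2) proves (i).

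The operator $T_\sigma$ maps $\ker\Pi$ onto itself, so (A.3) shows that $T_\sigma\bar u$ solves (A.4). It is close to $u^*$ for small $(\sigma,\xi)$. Local uniqueness therefore gives $T_\sigma\bar u=W(\sigma,\xi)$. Differentiating the first identity in (A.3) with respect to the control, we obtain

$$
S^{(j)}(\bar u)[v_1,\dots,v_j]\circ\theta_\sigma=\Phi_j(\sigma,\xi)[v_1\circ\theta_\sigma,\dots,v_j\circ\theta_\sigma], \tag{A.5}
$$

where

$$
\Phi_j(\sigma,\xi)=\partial_w^jY(\sigma,W(\sigma,\xi))\big[(1+\sigma)\,\cdot\,,\dots,(1+\sigma)\,\cdot\,\big].
$$

The map $\Phi_j$ is analytic with values in the bounded $j$-linear maps $U^j\to\mathcal W$. Thus there is $\delta>0$ such that, for $j<k$ and $\|\sigma\|_\infty,\|\xi\|\le\delta$, its Taylor polynomial of degree less than $n$ has error at most $C2^{-n}$. We shrink $\mathcal O$ accordingly.

*Step 3: step inputs.* Fix $j<k$ and coordinate vectors $\mathbf e_1,\dots,\mathbf e_j$ of $\mathbb R^m$, with repetitions allowed. For $\mathbf s=(s_0,\dots,s_j)\in(0,T)^{j+1}$ put

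$$
G(\mathbf s)=S^{(j)}(\bar u)\big[\chi_{(s_1,T)}\mathbf e_1,\dots,\chi_{(s_j,T)}\mathbf e_j\big](s_0)\in V.
$$

This function is continuous and uniformly bounded.

Call $\mathbf s$ regular if its coordinates and the points of $\Gamma$ have mutual distances at least $2^{-n}$. The other $\mathbf s$ form a set of measure at most $C2^{-n}$. A regular $\mathbf s$, together with $\Gamma$, cuts $[0,T]$ into gaps. Group the regular $\mathbf s$ according to the order of all these points and the integers

$$
\big\lfloor\log(\text{gap length})/\log(1+\delta)\big\rfloor.
$$

For the longest gap in each cell, this integer has $O(1)$ possible values. There are $j+1$ other gaps, each with $O(n)$ values. Hence there are at most $Cn^{j+1}$ groups.

Fix a representative $\mathbf s$ of a group, and let $\mathbf s'$ be another member. The piecewise linear map that fixes $\Gamma$ and sends $s_i$ to $s_i'$ is some $\theta_\sigma$ with $\|\sigma\|_\infty\le\delta$. Moreover, $\sigma$ depends linearly on $\mathbf s'-\mathbf s$. By (A.5),

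$$
G(\mathbf s')=\Phi_j(\sigma,\xi)\big[\chi_{(s_1,T)}\mathbf e_1,\dots,\chi_{(s_j,T)}\mathbf e_j\big](s_0).
$$

So on each group, $G$ is within $C2^{-n}$ of a $V$-valued polynomial in $(\mathbf s',\xi)$ of degree less than $n$. For fixed $\xi$ this polynomial has at most $n^{j+1}$ coefficients. With $\xi$ variable it has at most $n^{j+1+D}$.

Let $F$ be spanned by these coefficients, for all groups, all choices of coordinate vectors and all $j<k$. It has the asserted dimension in either case, and

$$
\|(I-P_F)G\|_{L^2((0,T)^{j+1};V)}\le C2^{-n/2}. \tag{A.6}
$$

This proves (ii) for $j=0$.

*Step 4: general inputs.* For $\eta>0$ let $v_\eta$ solve $\eta\dot v_\eta+v_\eta=v$ with $v_\eta(0)=0$. Then

$$
\|v_\eta\|\le\|v\|,\qquad \eta\|\dot v_\eta\|\le\|v\|,\qquad \mathcal I(v-v_\eta)=\eta v_\eta.
$$

By Lemma A.2, replacing $v$ by $v_\eta$ in each argument changes $S^{(j)}(\bar u)[v,\dots,v]$ by at most $C\eta^{1/2}\|v\|^j$ in $L^2(V)$. Also, $v_\eta=\int_0^T\chi_{(s,T)}\dot v_\eta(s)\,ds$. Multilinearity, (A.6) and the Cauchy–Schwarz inequality now give

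$$
d\big(S^{(j)}(\bar u)[v,\dots,v],F\big)\le C\big(\eta^{1/2}+2^{-n/2}\eta^{-j}\big)\|v\|^j.
$$

Choose $\eta=2^{-n/(2j+2)}$. $\square$

*Proof of Theorem 2.1.* A minimizing sequence for $\hat J$ has a weakly convergent subsequence. Along it the states converge in $L^2(V)$, and the limit control is optimal. The control costs then converge to that of the limit, so the convergence is strong.

Consequently, finitely many neighborhoods from Lemma A.3, centered at global minimizers, cover $\{\hat J\le J^*+\delta_0\}$ for some $\delta_0>0$. Outside this set the claim follows from (A.1).

Inside it, put $v=u-\bar u$. By Taylor's formula and Lemma A.3(i),

$$
S(u)=\sum_{j<k}\frac1{j!}S^{(j)}(\bar u)[v,\dots,v]+w,\qquad
\|w\|_{\mathcal W}\le C\|v\|^k\le C\big(\hat J(u)-J^*\big)^{k/2}.
$$

Use $\lfloor\ell/2\rfloor$ dimensions for the sum, by Lemma A.3(ii) with $n$ of order $\ell^{1/(2k)}$. Use the remaining dimensions for $w$, by (A.1). Small $\ell$ are covered by enlarging $C$. $\square$

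*Proof of Theorem 2.2.* Consider (a) and (b). We claim that feasible pairs with bounded $u$ satisfy

$$
d(S(u),E)\le C\mathrm e^{-c\ell^\alpha}+C\ell^{-1/4}\big(\hat J(u)-J^*\big). \tag{A.7}
$$

For $X=V$ this follows from Theorem 2.1 with $k=2$.

For $X=H$, let $\rho$ be $S(u)$ minus its $H$-orthogonal projection onto $E$. Optimality of POD gives $\|\rho\|_{L^2(H)}\le C\tau_\ell(u)$. By the singular value decomposition, $\rho$ is also obtained from $S(u)$ by an orthogonal projection in the time variable alone; compare [15]. Hence $\|\rho\|_{L^2(D(A))}\le C$. Interpolation gives $d(S(u),E)\le C\tau_\ell(u)^{1/2}$, and Theorem 2.1 with $k=4$ proves (A.7).

Apply (A.7) and Lemma A.1 to an optimal control. This bounds the infimum of $(\mathbf P^\ell)$ by $J^*+C\mathrm e^{-c\ell^\alpha}$. Since $J_E(u)\ge\frac r2\|u\|^2$, all $\epsilon$-minimizers are uniformly bounded. For such a pair, the same two estimates give

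$$
\hat J(u)-J^*\le\epsilon+C\mathrm e^{-c\ell^\alpha}+C\ell^{-1/4}\big(\hat J(u)-J^*\big).
$$

For large $\ell$ the last term is absorbed. Then (A.7) and Lemma A.1 bound the other parts of $\operatorname{err}(u,E)$.

In case (c), Theorem 2.1 with $k=1$ bounds the infimum by $J^*+C\ell\,\mathrm e^{-c\sqrt\ell}$. So $\epsilon$-minimizers are again uniformly bounded. For large $\ell$, Lemma A.1 gives

$$
\hat J(u)+\tau_\ell(u)\le J_E(u)+\ell\,\tau_\ell(u)\le J^*+C\ell\,\mathrm e^{-c\sqrt\ell}+\epsilon.
$$

The claim follows after decreasing $c$. In all three cases, small $\ell$ are covered by enlarging $C$. $\square$

*Proof of Theorem 2.3. Step 1: the system.* Let $T=2$, $\beta=1$, $\mathbf R=I$ and $y_0=0$. Take

$$
H=\mathbb R^2\oplus H',\qquad H'=\bigoplus_{n\ge1}\big(\mathbb R^{n^2}\oplus\mathbb R^{n^2}\oplus\mathbb R^{n^2\times n^2}\big),
$$

with Euclidean norms. On $\mathbb R^2$ the equations are

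$$
\dot x_1+x_1=u_1,\qquad \dot x_2+2x_2=u_1.
$$

On the $n$th block of $H'$ put $\mu_i=\mathrm e^{n+i/n}$ for $1\le i\le n^2$. Put $\Lambda=\lceil\mathrm e^{C_2n}\rceil$, with $C_2$ to be chosen. The equations are

$$
\begin{aligned}
\dot\xi_i+\mu_i\xi_i+\textstyle\sum_j\zeta_{ij}\eta_j&=\mu_i\mathrm e^{-3n}\chi_{(1,2)},\\
\dot\eta_j+\Lambda\mu_j\eta_j&=\mathrm e^{-n}u_2,\\
\dot\zeta_{ij}+n\zeta_{ij}-\xi_i\eta_j&=0.
\end{aligned}
$$

The operator $A\ge I$ is diagonal with compact inverse. The actuators and the forcing belong to $H$. The quadratic term is bounded on $H$ and conserves energy, so (H1) holds.

Let $y^*=S(0)$. Its only nonzero components are

$$
\xi_i(1+t)=\mathrm e^{-3n}\varphi_i(t),\qquad \varphi_i(t)=1-\mathrm e^{-\mu_it}\quad(0<t<1).
$$

Since $\|A^j\mathrm e^{-tA}\|\le j!\,t^{-j}$, the function $y^*$ satisfies the bound in (H2) with $\Gamma=\{0,1,2\}$.

*Step 2: independence of exponentials.* There is an absolute constant $C_1$ such that, for large $n$, all $q\in\mathbb R^{n^2}$ and all $\kappa_j\in[1,2]$,

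$$
\Big\|\sum_jq_j(1-\kappa_j\mathrm e^{-\mu_jt})\Big\|_{L^2(0,1)}\ge\mathrm e^{-C_1n}|q|. \tag{A.8}
$$

Indeed, by Cauchy's determinant formula, the distance in $L^2(0,\infty)$ from $\mathrm e^{-\mu_jt}$ to the span of the other exponentials is

$$
(2\mu_j)^{-1/2}\prod_{i\ne j}\frac{|\mu_i-\mu_j|}{\mu_i+\mu_j}
\ge(2\mu_j)^{-1/2}\prod_{k\ge1}\tanh^2\frac k{2n}\ge\mathrm e^{-Cn}.
$$

The last step uses $\int_0^\infty\log\coth t\,dt<\infty$. Thus $\sum_j q_j\kappa_j\mathrm e^{-\mu_jt}$ has norm at least $\mathrm e^{-Cn}|q|$ on $(0,\infty)$. Its norm on $(1/2,\infty)$ is at most $n\exp(-\mathrm e^n/2)|q|$. Subtracting the values at $t$ and $t+1/2$ removes the constant term in (A.8) and proves the estimate.

*Step 3: a small control that creates $n^4$ modes.* Fix a large $n$. Let $v=0$ on $(0,1)$ and $v(1+t)=(-1)^{\lfloor\Lambda t\rfloor}$, so that $\|v\|=1$.

For $u_2=v$ we have $\eta_j(1+t)=\mathrm e^{-n}(\Lambda\mu_j)^{-1}h_j(t)$ in block $n$, where

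$$
h_j\big((k+t)/\Lambda\big)=(-1)^k(1-\kappa_{jk}\mathrm e^{-\mu_jt})\qquad(0\le t\le1,\ 0\le k<\Lambda).
$$

Here $\kappa_{j0}=1$ and $\kappa_{j,k+1}=2-\kappa_{jk}\mathrm e^{-\mu_j}$. Hence $\kappa_{jk}\in[1,2]$ and $|h_j|\le1$.

Let $\sum q_{ij}^2=1$. Freezing $\varphi_i$ on each interval of length $1/\Lambda$ changes it by at most $\mathrm e^{2n}/\Lambda$. Apply (A.8) to the $h_j$ on each such interval, and then to the $\varphi_i$ on $(0,1)$. This gives

$$
\Big\|\sum q_{ij}\varphi_ih_j\Big\|_{L^2(0,1)}\ge\mathrm e^{-2C_1n}-2n^2\mathrm e^{2n}/\Lambda\ge\tfrac12\mathrm e^{-2C_1n},
$$

where we now fix $C_2=2C_1+3$.

Let $\omega$ be the combination $\sum q_{ij}\zeta_{ij}$ of the components of $S'(0)(0,v)$. On $(1,2)$ it solves $\dot\omega+n\omega=g$ with $\omega(1)=0$, where

$$
g(1+t)=\mathrm e^{-4n}\sum q_{ij}(\Lambda\mu_j)^{-1}\varphi_i(t)h_j(t).
$$

We have $\|g\|_{L^2}\ge\mathrm e^{-Cn}$ and $\|g\|_{H^1}\le C$. Thus $\|\omega\|_{H^2}\le Cn^2$, and interpolation gives

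$$
\mathrm e^{-Cn}\le(n+1)\|\omega\|_{H^1}\le Cn^2\|\omega\|_{L^2}^{1/2}.
$$

Hence $\|\omega\|_{L^2}\ge\mathrm e^{-C_3n}$, uniformly in $q$.

Given a large $\ell$, take $n=\lceil\ell^{1/4}\rceil$ and $\delta=\mathrm e^{-2C_3n}$. Let $\varsigma^2$ be the $\ell$th POD eigenvalue of $S((0,\delta v))$. The Taylor remainder is $O(\delta^2)$, uniformly in $n$. The min-max principle on the $n^4$ coordinates $\zeta_{ij}$ therefore gives $\varsigma\ge\delta^{3/2}-C\delta^2$.

For an upper bound, note that $0$ is optimal for the target $y^*$. Theorem 2.1 then gives $\tau_{\ell-1}(0)\le C\mathrm e^{-c\sqrt\ell}\le\delta$. Altogether,

$$
\tfrac12\delta^{3/2}\le\varsigma\le\tau_{\ell-1}((0,\delta v))\le C\delta. \tag{A.9}
$$

*Step 4: the target.* Fix $0\ne\phi\in C_c^\infty(0,1)$ and put $v^0=\ddot\phi+3\dot\phi+2\phi$. The response to $u_1=v^0$ is

$$
x^0=(\dot\phi+2\phi,\ \dot\phi+\phi).
$$

It is supported in $(0,1)$. Its components are linearly independent, and $\int x^0_1x^0_2\,dt>0$. So its POD eigenvalues satisfy $s_1^2>s_2^2>0$, and its first mode $\psi$ can be taken with positive entries. In particular, the Galerkin response $x^\psi$ to $v^0$ on $\operatorname{span}\{\psi\}$ is nonzero.

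Put $Lx=\dot x_1+x_1-\dot x_2-2x_2$. Every true trajectory satisfies $Lx=0$. On the other hand, $Lx^\psi\ne0$. Otherwise the coefficient of $\psi$ would satisfy a nontrivial homogeneous equation of order at most one with zero initial value, and would vanish.

Choose a polynomial $\pi$ with $\pi(2)=0$ and $\int_0^2\pi\,Lx^\psi\,dt=1$. Set

$$
z^0=(\pi-\dot\pi,\ \dot\pi-2\pi),\qquad z=z^0+y^*.
$$

Then (H2) holds. By integration by parts, $z^0$ is orthogonal in $L^2(\mathbb R^2)$ to every true trajectory $x$, while $\langle z^0,x^\psi\rangle_{L^2}=1$. It follows that

$$
J^*=\hat J(0)=\tfrac12\|z^0\|_{L^2}^2,\qquad \hat J(u)\ge J^*+\tfrac12\|u\|^2.
$$

*Step 5: displacing a mode.* Let $\nu=\varsigma/\sqrt{s_1s_2}$ and $u=(\nu v^0,\delta v)$. The components of $S(u)$ in $\mathbb R^2$ and $H'$ have disjoint time supports, so the correlation operator is block diagonal.

Since $\nu s_1>\varsigma>\nu s_2$, a POD space $E$ of rank $\ell$ is spanned by $\psi$ and the first $\ell-1$ modes in $H'$. The Galerkin system decouples. By Lemma A.1 and (A.9), its $H'$-component is within $C\delta$ of $y^*$ in $L^2(H)$. Therefore

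$$
J_E(u)\le\tfrac12\|\nu x^\psi-z^0\|_{L^2}^2+C(\nu^2+\delta^2)\le J^*-\nu+C\delta^2\le J^*-c\delta^{3/2}.
$$

This proves the bound on the infimum. For an $\epsilon$-minimizer as in (a), Lemma A.1 now gives

$$
\exp(-C_*\ell^{1/4})\le\hat J(u)-J_E(u)\le C\tau_\ell(u)\le C\big(\mathrm e^{-c\sqrt\ell}+\|u\|\big).
$$

This completes (a).

For (b), use the coordinates $\xi_i$ in block $n=\lfloor\sqrt\ell\rfloor+1$. By (A.8), the $(\ell+1)$st singular value of $y^*$ in $H$ is at least $\mathrm e^{-C\sqrt\ell}$. Hence, if $\operatorname{err}(u,E)\le1$,

$$
\mathrm e^{-C\sqrt\ell}\le\|y^*-S_E(u)\|_{L^2(H)}\le C\|u\|+\operatorname{err}(u,E)\le C\operatorname{err}(u,E)^{1/2}.
$$

Enlarging $C_*$ if necessary finishes the proof. $\square$

The last lemma limits how often new snapshots can lie far from the current space. Note that $\operatorname{tr}((I-P_E)\mathcal R(w))=d(w,E)^2$.

**Lemma A.4.** *Let $\mathcal R_1,\dots,\mathcal R_M$ be nonnegative selfadjoint operators on $V$ with trace at most $\kappa$, and put $\mathcal S_i=\sum_{j<i}\mathcal R_j$. Let $\delta>0$, and let $F,F_1,\dots,F_M$ be finite dimensional spaces with*

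$$
\operatorname{tr}((I-P_F)\mathcal R_i)\le\delta^2,\qquad \operatorname{tr}((I-P_{F_i})\mathcal S_i)\le\delta^2.
$$

*Then the numbers $\eta_i^2=\operatorname{tr}((I-P_{F_i})\mathcal R_i)$ satisfy*

$$
\prod_{i=1}^M(2\delta^2+\eta_i^2)\le(2\mathrm e\delta^2)^M\big(1+M\kappa/\delta^2\big)^{\dim F}.
$$

*Proof.* The second hypothesis gives $\|(\delta^2I+\mathcal S_i)^{1/2}(I-P_{F_i})\|^2\le2\delta^2$. Hence $I-P_{F_i}\le2\delta^2(\delta^2I+\mathcal S_i)^{-1}$. For $D_i=\det(I+\delta^{-2}\mathcal S_i)$ it follows that

$$
D_{i+1}/D_i\ge1+\operatorname{tr}\big((\delta^2I+\mathcal S_i)^{-1}\mathcal R_i\big)\ge1+\eta_i^2/(2\delta^2).
$$

The first $\dim F$ eigenvalues of $\mathcal S_{M+1}$ are at most $M\kappa$, and the others sum to at most $M\delta^2$. Thus $D_{M+1}\le\mathrm e^M(1+M\kappa/\delta^2)^{\dim F}$. Since $D_1=1$, the claim follows. $\square$

*Proof of Theorem 3.2. Step 1: the basic inequality.* By the choice of $E_n$, for $j\le n$,

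$$
\max\{d(S(u_j),E_n),\ d(S(\tilde u_j),E_n)\}\le(n+1)^{-1/2}\min\{1,g_j^2\}. \tag{A.10}
$$

Let $u\in\mathcal U$, and put $e=S(u)-S_{E_n}(u)$ and $w=S(u)-S(u_n)$. Subtract the state equation in the definition of $m_n$, integrate by parts and use (3.1). The result is

$$
m_n(u)-\hat J(u)=\int_0^T\tfrac\beta2\|e\|_H^2-\beta\langle w,e\rangle+\langle N(e,e)-2N(w,e),p_n\rangle\,dt.
$$

By (H1), its modulus is at most $C(\|w\|_{\mathcal W}+\|e\|_{L^2(V)})\|e\|_{L^2(H)}$. Lipschitz dependence on $u$, Lemma A.1 at $u_n$, and (A.10) give $\|e\|_{L^2(V)}\le C(\|u-u_n\|+g_n)$. Using Lemma A.1 again, we obtain

$$
|m_n(u)-\hat J(u)|\le C(\|u-u_n\|+g_n)\,d(S(u),E_n). \tag{A.11}
$$

Put $\iota_n^2=d(S(u_{n+1}),E_n)^2+d(S(\tilde u_{n+1}),E_n)^2$. The projected gradient step lowers $\hat J$ by at least $\|u_{n+1}-\tilde u_{n+1}\|^2/(2s)$, but it cannot lower $m_n$. Hence (A.11) gives

$$
\|u_{n+1}-\tilde u_{n+1}\|^2\le C\big(\|u_{n+1}-u_n\|+g_n+g_{n+1}\big)\iota_n. \tag{A.12}
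$$

*Step 2: stationarity.* The computed trajectories form a relatively compact subset of $L^2(V)$. On this set the $1$-Lipschitz functions $d(\cdot,E_n)$ tend to zero pointwise, by (A.10), and hence uniformly. Thus $\iota_n\to0$.

From $m_n(u_{n+1})\le m_n(u_0)$ and (A.11) we get $\limsup\hat J(u_n)\le\hat J(u_0)$. So $\limsup\|u_n\|<K$. By (A.12), $\tilde u_n$ also lies in the interior of $\mathcal U$ for large $n$, and then $\|u_n-\tilde u_n\|=sg_n$. Consequently, for large $n$,

$$
g_n^2\le C\iota_{n-1}\to0. \tag{A.13}
$$

The sequence $B^*p_n$ is bounded in $H^1(\mathbb R^m)$, and $\mathbf Ru_n-B^*p_n\to0$. Therefore $(u_n)$ is relatively compact, and its accumulation points are stationary.

*Step 3: the count in (a).* Finitely many neighborhoods from Lemma A.3, with $k=3$, contain all $u_n$ with $n\ge n_0$, if $n_0$ is large. Let $D$ be the largest of their exponents.

For small $g>0$, let $n_1<\dots<n_M$ be the indices $n\ge n_0$ with $g/2<g_n\le g$. We apply Lemma A.4 to

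$$
\mathcal R_i=g^{-4}\big[\mathcal R(S(u_{n_i}))+\mathcal R(S(\tilde u_{n_i}))\big],\qquad F_i=E_{n_i-1}.
$$

By (A.13), $\eta_i\ge c_0>0$ independently of $g$. Fix $\delta^2=c_0^2/(4\mathrm e)$ and take $n_0\ge\delta^{-2}$. The second hypothesis of the lemma then follows from step 4 of the algorithm.

By Lemma A.3(i), both $u_{n_i}$ and $\tilde u_{n_i}$ are within $Cg$ of $\bar u_{n_i}$. Expand $S$ about this point and use the spaces in Lemma A.3(ii) that do not depend on $u$. We obtain one space $F$, with $\dim F\le C\log^{6+D}(1/g)$, that approximates all these trajectories with error at most $Cg^3$. For small $g$ this gives the first hypothesis.

Lemma A.4 yields $2^M\le(1+CMg^{-4})^{\dim F}$, and so $M\le C\log^{7+D}(1/g)$. Summing over dyadic values of $g$ proves (a), since only finitely many indices have been left out.

*Step 4: the rate in (b).* Put $\Delta_n=\|u_n-u^*\|$ and $\rho_n=\Delta_n+\Delta_{n+1}$. Since $\hat J''(u^*)$ is invertible and all $g_n$ are positive, $c\Delta_n\le g_n\le C\Delta_n$. Define

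$$
w_n=\frac{S(u_{n+1})-S(u_n)}{\rho_n},\qquad \tilde w_n=\frac{S(\tilde u_{n+1})-S(u_n)}{\rho_n},
$$

and $\eta_n^2=d(w_n,E_n)^2+d(\tilde w_n,E_n)^2$. The functions $w_n,\tilde w_n$ are bounded in $\mathcal W$. By (A.10),

$$
d(w_j,E_n)+d(\tilde w_j,E_n)\le C(n+1)^{-1/2}\rho_j\qquad(j<n). \tag{A.14}
$$

The compactness argument of Step 2 shows that $\eta_n\to0$. Also $\iota_n\le\rho_n\eta_n+2g_n^2$. For large $n$, (A.12) therefore gives

$$
\Delta_{n+1}^2\le C(\Delta_n+\Delta_{n+1})^2(\eta_n+\rho_n).
$$

Hence $\Delta_{n+1}/\Delta_n\to0$, so $\rho_n\le C\mathrm e^{-n}$, and

$$
(\Delta_{n+1}/\Delta_n)^4\le C(\eta_n^2+\rho_n^2). \tag{A.15}
$$

Each of $w_j,\tilde w_j$ has the form $S'(u^*)v+O(\rho_j)$ with $\|v\|\le C$. For large $n$, take $F$ from Lemma A.3 with $k=2$, $u=u^*$ and $\dim F\le n/2$. Together with (A.14), this verifies the hypotheses of Lemma A.4 for

$$
\mathcal R(w_j)+\mathcal R(\tilde w_j),\qquad F_j=E_j,\qquad n\le j<2n,
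$$

with $\kappa=C$ and $\delta=\exp(-cn^{1/4})$. Since $\rho_j\le\delta$, multiplying (A.15) over these $j$ gives

$$
(\Delta_{2n}/\Delta_n)^4\le(C\delta^2)^n(Cn/\delta^2)^{n/2}\le(C\sqrt n\,\delta)^n\le\exp(-cn^{5/4}).
$$

As $(\Delta_n)$ is eventually decreasing, the first bound in (b) follows.

*Step 5: the dimension.* It suffices to exhibit one space that meets the tolerance in step 4 of the algorithm. Expand the $2(n+1)$ trajectories to first order about $u^*$.

The weights $1+g_j^{-4}$ are at most $C\Delta_n^{-4}$. By Lemma A.3, a space of dimension $C\log^4(n/\Delta_n)$ approximates the first order Taylor polynomials with total weighted squared error at most $1/(4(n+1))$.

The remainders are $O(\Delta_j^2)$ in $\mathcal W$, and $(1+g_j^{-4})\Delta_j^4\le C$. By (A.1), $Cn^2$ dimensions for each remainder give the same bound on their total weighted squared error.

The sum of these spaces meets the tolerance. Therefore $\dim E_n\le C\log^4(n/\Delta_n)+Cn^3$. Since $\Delta_n\le C\mathrm e^{-n}$, the second bound in (b) follows. $\square$
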